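# Optimal Median Consensus from Noisy Observations: Exact Error Exponents and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best worst-case accuracy with which $N$ networked agents can find the median of $N$ numbers, each observed by one agent in noise of variance $\sigma^2$. At time $t$, allow a tolerance $\sigma\sqrt{\gamma\log N/t}$, where $0<\gamma\le2$, and count the ranks by which an estimate still misses the median. Up to powers of $\log N$, the optimal count is $N^{1-a(\gamma)}$, where $a(\gamma)$ is the value of a planar obstacle problem. The lower bound holds at every $t$ for a fusion center under Gaussian noise. One *consensus+innovations* algorithm attains it as $t\to\infty$, for all $\gamma$ at once. The algorithm works on every undirected i.i.d. network that is connected on average, with finite-variance noise and bias $O(t^{-\delta})$, $\delta>1/2$. The median of the local averages can miss by $N^{1-\gamma/2-o(1)}$ ranks, which is polynomially suboptimal for every $\gamma<2$. Above a critical value $\gamma_c\in[8/\pi^2,16/\pi^2]$ the optimum is the square root of this quantity. Below $\gamma_c$ it is polynomially larger than that square root.

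## I. Introduction

A few extreme values can move a network average arbitrarily far, which makes the median a natural target for consensus. Median protocols are available for fixed networks [2], open networks [3] and asynchronous gossip [4]. Approximate medians, with error counted in ranks, are studied in [5]. In these works each agent knows its value exactly.

Yu, Chen and Kar [1] posed the problem in which each agent only receives a noisy stream of measurements of its value. Their DMED algorithm combines consensus+innovations updates [6] with clipping [8]. For distinct values, they state an almost sure rate $t^{-\tau_3}$ with $\tau_3<1/2$. Their analysis depends on the smallest gap between values, and they give no lower bound. In linear estimation, distributed algorithms are known to match a fusion center asymptotically [7]. We ask what a fusion center can achieve for the median when no gap is assumed, and whether a network can match it.

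The obvious candidate is the median of the local averages. It is suboptimal because noise can carry more values across the median in one direction than in the other. Much of this imbalance can be removed collectively, without identifying the values that crossed.

We make three contributions, all for sufficiently large $N$.

- Theorem 1 gives a distributed algorithm whose messages hold at most $2\log N+1$ scalars. Under the assumptions of Section II, it bounds the rank error at all tolerances simultaneously as $t\to\infty$, uniformly over bounded sets of values.
- Theorem 2 shows that under Gaussian noise no estimator improves on this bound by more than a power of $\log N$, at any single tolerance.
- Theorem 3 shows that the optimal exponent has a phase transition, and gives it in closed form above the transition.

The closest statistical work we know is by Kotekal and Gao [9]. They estimate a value shared by a majority of Gaussian means and obtain minimax rates up to constant factors, with a change of regime when the majority margin is of order $\sqrt N$. Our values are arbitrary, and a constant factor in the tolerance changes our exponent. Brennan, Vinayak and Jamieson [10] estimate the fraction of means above a threshold, with matching bounds for two-point mixtures. Wang et al. [11] and Hall and Lahiri [12] estimate quantiles of a smooth population from noisy samples.

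We use several existing ideas. Lower bounds by convex duality come from [13], [14]. Approximation of the sign function by entire functions outside a gap is studied in [15]. Our construction uses the extension theorem of [16] and the classical inversion of the Weierstrass transform [17].

Section II sets up the problem, and Section III presents the algorithm and the results. Sections IV–VI contain the proofs.

*Notation:* Write $\ell=\log N$, $z=x+iy$ and $\mathrm{clip}(s)=\max\{-1,\min\{1,s\}\}$. The variables $Z,Z_1,\dots,Z_N$ are independent standard normals, with density $\varphi$ and distribution function $\Phi$. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le\ell^CY$. Throughout, $N\ge N_0$ for an absolute constant $N_0$. Standard facts on subharmonic functions are in [18].

## II. Problem formulation

Agent $n$ has an unknown value $\theta_n$, and ties are allowed. At times $t=1,2,\dots$ it observes
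$$\theta_n(t)=\theta_n+w_n(t)+\nu_n(t).$$
It communicates with its neighbors $\Omega_n(t)$ in a simple undirected graph with Laplacian $L(t)$.

**Assumption 1.** The matrices $L(t)$ are i.i.d., and the second smallest eigenvalue $\lambda_2$ of $\mathbb EL(t)$ is positive.

**Assumption 2.** The $w_n(t)$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Almost surely $|\nu_n(t)|\le\nu_0t^{-\delta}$, for constants $\nu_0$ and $\delta>1/2$.

*Remark.* This is the model of [1], with $\delta>1/2$ in place of $\delta>0$. The restriction makes the bias negligible at the noise scale $\sigma_t=\sigma/\sqrt t$.

Let $\Theta$ be the set of medians of $\theta_1,\dots,\theta_N$. For a tolerance $d>0$, put
$$R_d^+(x)=\#\{n:\theta_n<x-d\}-\tfrac N2,\qquad R_d^-(x)=\#\{n:\theta_n>x+d\}-\tfrac N2 .$$
The *rank error* of $x$ is $R_d(x)=\max\{R_d^+(x),R_d^-(x),0\}$. It vanishes exactly when $\mathrm{dist}(x,\Theta)\le d$. Thus the profile $d\mapsto R_d(x)$ determines the error studied in [1], and also measures the quality of $x$ at smaller tolerances.

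## III. Algorithm and main results

We first define the exponent. For $0<h\le\sqrt{2\ell}$, let $E=\mathbb R\setminus(-h,h)$ and
$$m(s)=\frac\ell2+\frac{(h-|s|)_+^2}{4},\qquad q(x)=\max_s\Big\{m(s)-\frac{(x-s)^2}{2}\Big\},\qquad Q(z)=q(x)+\frac{y^2}2 .$$
Explicitly,
$$q(x)=\frac\ell2+\begin{cases}h^2/4-x^2/2,&|x|\le h/2,\\ (h-|x|)_+^2/2,&|x|\ge h/2.\end{cases}$$
Call a subharmonic function $v$ on $\mathbb C$ *admissible* if $v\le Q$ on $\mathbb C$ and $v\le0$ on $E$. Define
$$A(h)=\sup\{v(x):x\in\mathbb R,\ v\text{ admissible}\}.\tag{1}$$
By scaling, $a(\gamma)=A(\sqrt{\gamma\ell})/\ell$ does not depend on $N$. Hence $Ne^{-A(h)}=N^{1-a(\gamma)}$ when $h^2=\gamma\ell$.

Next we specify the innovations. Let $G$ be odd and Lipschitz, with $G(s)\to1$ as $s\to\infty$. Call $G$ *$(h,k)$-accurate with risk $p$* if, for each $u\in\mathbb R^N$, with probability at least $1-p$ all real $x$ satisfy
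$$2\#\{u_n\le x-h\}-N-k\le\sum_nG(x-u_n-Z_n)\le N-2\#\{u_n\ge x+h\}+k.\tag{2}$$
Lemma 3 provides such a function with $k=\lceil\ell^{C_1}Ne^{-A(h)}\rceil$ and $p=1/N$, for an absolute constant $C_1$.

Agent $n$ maintains the sample mean $\bar\theta_n(t)$ and the sample variance $S_n^2(t)$ of its observations, and sets $\hat\sigma_n(t)=\sqrt{(S_n^2(t)+1/t)/t}$. Given $G$ and an integer offset $b$ with $|b|<N$, the basic recursion starts from $\xi_n(1)=0$ and is
$$\xi_n(t+1)=\xi_n(t)-\beta\sum_{n'\in\Omega_n(t)}\big(\xi_n(t)-\xi_{n'}(t)\big)-\alpha_t\Big[G\Big(\frac{\xi_n(t)-\bar\theta_n(t)}{\hat\sigma_n(t)}\Big)-\frac bN\Big].\tag{3}$$
Here $0<\beta\le1/N$ and $\alpha_t=\alpha_0t^{-\tau}$, with $\alpha_0>0$ and $1/2<\tau<1$.

Let $J=\lfloor\ell\rfloor$. For $1\le j\le J$, let $h_j$ be the least solution of $A(h)=j$, which exists by Lemma 1. Put $k_j=\lceil\ell^{C_1}Ne^{-j}\rceil$, and let $G_j$ be the $(h_j,k_j)$-accurate function of Lemma 3. Let $j_0$ be the first index with $k_j<N$. The algorithm is as follows.

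1. Run (3) with $G=\mathrm{clip}$ and $b=0$. Call the result $x_n^{J+1}(t)$.
2. For each $j_0\le j\le J$, run (3) with $G=G_j$ and $b=\pm k_j$. Call the results $\xi_n^{j,\pm}(t)$.
3. For $j=J,J-1,\dots,j_0$, let $x_n^j(t)$ be the median of the three numbers $x_n^{j+1}(t),\xi_n^{j,-}(t),\xi_n^{j,+}(t)$. Output $x_n(t)=x_n^{j_0}(t)$.

The agents need to know $N$. They need no knowledge of the network law, the noise law or a target tolerance.

**Theorem 1.** *Under Assumptions 1 and 2, $\sqrt t\max_{n,n'}|x_n(t)-x_{n'}(t)|\to0$ almost surely. Let $\mathcal E_t$ be the event that every agent $n$ satisfies*
$$R_{h\sigma_t}(x_n(t))\le\ell^CNe^{-A(h)}\quad\text{for all }0<h\le\sqrt{2\ell},$$
*and $\mathrm{dist}(x_n(t),\Theta)\le(\sqrt{2\ell}+3)\sigma_t$. Then, for every bounded $\mathcal B\subset\mathbb R^N$,*
$$\liminf_{t\to\infty}\ \inf_{\theta\in\mathcal B}\mathbb P_\theta(\mathcal E_t)\ge1-1/\ell .$$

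**Theorem 2.** *Let the noise be Gaussian with known variance, let the bias be zero, and fix $0<h\le\sqrt{2\ell}$. There is a bounded set $\mathcal U\subset\mathbb R^N$ with the following property. For every $t$ and every estimator $\hat x$ based on all observations up to time $t$, some $\theta\in\sigma_t\mathcal U$ satisfies*
$$\mathbb P_\theta\Big(R_{h\sigma_t}(\hat x)\ge\big\lfloor\ell^{-C}Ne^{-A(h)}\big\rfloor\Big)\ge\frac13 .$$

**Theorem 3.** *There is a constant $\gamma_c\in[8/\pi^2,16/\pi^2]$ such that*
$$a(\gamma)=\frac12+\frac\gamma4\quad(\gamma_c\le\gamma\le2),\qquad\frac\gamma2<a(\gamma)<\frac12+\frac\gamma4\quad(0<\gamma<\gamma_c).$$
*For $\gamma<1$ we also have $\sqrt{\gamma(1-\gamma)}\le a(\gamma)\le\sqrt{\gamma(1+\gamma/2)}$.*

The optimal exponent is therefore the same on every network allowed by Assumption 1. Since $a(\gamma)<1$ for $\gamma<2$, the theorems also give the minimax distance to $\Theta$, with its constant. At confidence $3/4$ it is $(1+o(1))\sigma\sqrt{2\log N/t}$, as $t\to\infty$ and then $N\to\infty$.

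*Remark.* Consider the median of the local averages under Gaussian noise. Let $k=\lfloor N\Phi(-h)/2\rfloor-1\ge1$. Place $\lceil N/2\rceil+k$ values at $0$ and the others at $1$. With probability at least $1/2$, more than $k$ averages in the first group exceed $h\sigma_t$. Except on an event of vanishing probability as $t\to\infty$, the median of the averages then exceeds $h\sigma_t$, and its rank error is at least $k=N^{1-\gamma/2-o(1)}$. At $\gamma=5/3$ this exponent is $1/6$, while the optimum is $1/12$. At $\gamma=1/4$ it is $0.875$, while the optimum lies between $0.46$ and $0.57$.

*Remark.* Every odd $G$ with $|G|\le1$ satisfies $1-\mathbb EG(h+Z)\ge2\Phi(-h)$. To achieve a smaller bias, an innovation function must overshoot its limits $\pm1$, which clipping never does.

## IV. Proof of Theorem 1

Lemma 1 records basic properties of (1). Lemma 2 converts its solution into an innovation function, and Lemma 3 shows that this function is accurate. Lemma 4 transfers accuracy to the network recursion.

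**Lemma 1.** *(a) Let $v$ be subharmonic on $\mathbb C$. Suppose $v\le M$ on the disc $|z-x_0|\le1$, where $M\ge0$, and $v\le0$ on one radius. Then $v(z)\le2M|z-x_0|^{1/2}$ on the disc.*

*(b) There is a largest admissible function $V$. It satisfies $A(h)=V(x_0)$ for some $x_0\in(-h,h)$, and*
$$h^2/2\le A(h)\le m(0)\le\ell.\tag{4}$$
*The function $A$ is continuous and nondecreasing, $A(h)/h^2$ is nonincreasing, and $A(0+)=0$.*

*Proof.* (a) A square root maps the slit disc onto a half-disc. There the semicircle has harmonic measure $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi|\zeta|$ at $\zeta$. Apply the maximum principle.

(b) By (a), every admissible $v$ satisfies
$$v(z)\le(2\ell+1)\,\mathrm{dist}(z,E)^{1/2}\quad\text{when }\mathrm{dist}(z,E)\le1.\tag{5}$$
So the upper semicontinuous regularization $V$ of their supremum is admissible, and $A(0+)=0$. Since $q(x)\ge m(0)-x^2/2$ and $m(0)\ge h^2/2$, the function $\mathrm{Re}(h^2-z^2)/2$ is admissible. Together with $q\le m(0)$ this gives (4). Upper semicontinuity gives $x_0$.

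Increasing $h$ raises $Q$ and shrinks $E$, so $A$ is nondecreasing. If $v$ is admissible for $rh$ with $r\ge1$, then $r^{-2}v(rz)$ is admissible for $h$. Hence $A(rh)\le r^2A(h)$, and continuity follows. ∎

We use the following one-dimensional case of the Ohsawa–Takegoshi theorem [16]. If $V$ is subharmonic on $\mathbb C$ and $V(x_0)>-\infty$, there is an entire function $\Psi$ with
$$|\Psi(x_0)|^2=e^{V(x_0)},\qquad\int_{\mathbb C}\frac{|\Psi|^2e^{-V}}{(1+|z-x_0|^2)^2}\,dx\,dy\le C.\tag{6}$$

**Lemma 2.** *Let $0<h\le\sqrt{2\ell}$ and $\varepsilon=e^{-A(h)}$. There is an odd function $G$ such that, with $F=G*\varphi$:*

*(a) $F$ increases from $-1$ to $1$, and $1-F(h)\lesssim\varepsilon$.*

*(b) $\mathrm{Var}\,G(u+Z)\lesssim N\varepsilon\,(\varepsilon+1-|F(u)|)$ for all real $u$.*

*(c) $\|G\|_\infty+\mathrm{Lip}(G)\lesssim N\varepsilon$. Also $G(s)\to1$ as $s\to\infty$, and $|G(s)-1|\le1/N$ for $s\ge N$.*

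*Proof.* *Step 1: a nonnegative entire kernel.* Take $V,x_0$ from Lemma 1 and $\Psi$ from (6). For $r\le1$, the sub-mean inequality gives
$$|\Psi(z)|^2\lesssim r^{-2}(1+|z|)^4\exp\Big(\sup_{|\zeta-z|\le r}V(\zeta)\Big).$$
With $r=1/(\ell(1+|z|))$ this yields $|\Psi(z)|^2\lesssim(1+|z|)^6e^{Q(z)}$. For real $x$ within $\ell^{-2}/2$ of $E$, the choice $r=\ell^{-2}/2$ and (5) yield $|\Psi(x)|^2\lesssim(1+|x|)^4$.

Put $\eta=\ell^{-3}$, $\rho=1-\eta$ and
$$K(z)=\Psi(\rho z)\,\overline{\Psi(\rho\bar z)}\,e^{-\eta z^2/2}.$$
Then $K$ is entire and nonnegative on $\mathbb R$. We have $q(\rho x)\le q(x)+1$, $\rho^2+\eta\le1-\eta/2$ and $\eta h\le\ell^{-2}/2$. Therefore
$$|K(z)|\lesssim e^{Q(z)-\eta|z|^2/8}\ \text{ on }\mathbb C,\qquad K(x)\lesssim e^{-\eta x^2/4}\ \text{ on }E.\tag{7}$$

Let $K^*=\max_{\mathbb R}K$, so that $K^*\ge K(x_0/\rho)\ge1/(2\varepsilon)$. The function $\log|K/K^*|$ is nonpositive on $\mathbb R$ and at most $C\ell$ for $|y|\le1$. By Lemma 1(a), $|K|\le CK^*$ for $|y|\le\ell^{-2}$. Cauchy's estimate gives $|K'|\lesssim K^*$ on $\mathbb R$. Hence $I=\int_{\mathbb R}K\gtrsim1/\varepsilon$.

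*Step 2: deconvolution.* Define
$$\kappa(z)=\frac{K(z)+K(-z)}I,\qquad g'(s)=\int\kappa(s+iy)\varphi(y)\,dy,\qquad g(0)=0.$$
The integral converges by (7), and $g$ is real and odd. The planar Gaussian is rotation invariant, so the mean value property gives $g'*\varphi=\kappa$.

By (7) we may shift the contour. For any real $x$,
$$g'(s)=\frac1{i\sqrt{2\pi}}\int_{\mathrm{Re}\,z=x}\kappa(z)e^{(z-s)^2/2}\,dz.$$
For $s\ge0$ choose $x=\max\{s,(s+h)/2\}$, for which $q(x)+(x-s)^2/2=m(s)$. This bounds $g'$ as in (8) below. In particular $\int g'=\int\kappa=2$, so $g(\infty)=1$. Since $m$ is nonincreasing in $|s|$, integrating the tail gives
$$|g'(s)|+|g(s)-\mathrm{sign}\,s|\lesssim\varepsilon\,e^{m(s)-\eta s^2/8}.\tag{8}$$
Moreover, $g*\varphi$ increases from $-1$ to $1$, and $1-(g*\varphi)(h)=I^{-1}\int_EK\lesssim\varepsilon$.

*Step 3: adding a clipped component.* Put
$$g_1(s)=\mathrm{clip}(\ell s),\qquad p=\tfrac12\varepsilon e^{h^2/2},\qquad G=(1-p)g+pg_1 .$$
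By (4), $p\le1/2$. For $u\ge0$,
$$\Phi(-u)\le1-(g_1*\varphi)(u)\le2\Phi(-u+1/\ell).$$
The upper bound completes (a). The lower bound gives
$$\varepsilon\,e^{(h^2-u^2)_+/2}\lesssim\varepsilon+1-F(u)\qquad(u\ge0).\tag{9}$$
Part (c) follows from (8), $e^{m(s)}\le N$ and $N\varepsilon\ge1$.

For (b), it suffices to take $u\ge0$. Since $\varepsilon e^{m(0)}\ge1$, we have $|G-\mathrm{sign}|\lesssim\varepsilon e^m$. Thus
$$\mathrm{Var}\,G(u+Z)\le\mathbb E(G(u+Z)-1)^2\lesssim\Phi(-u)+N\varepsilon^2\Big(1+\int_0^he^{(h-s)^2/2-(s-u)^2/2}\,ds\Big).$$
The exponent in the integral is affine in $s$. It equals $(h^2-u^2)/2$ at $s=0$ and is nonpositive at $s=h$. Also $\Phi(-u)\le e^{-u^2/2}$, and $e^{-h^2/2}\le N\varepsilon^2$ by (4). So the variance is $\lesssim N\varepsilon^2e^{(h^2-u^2)_+/2}$, and (9) proves (b). ∎

**Lemma 3.** *For a large absolute constant $C_1$, this $G$ is $(h,k)$-accurate with risk $1/N$, where $k=\lceil\ell^{C_1}N\varepsilon\rceil$.*

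*Proof.* Let $S(x)$ be the sum in (2), and put $T(x)=2\#\{u_n\le x-h\}-N$. Fix $x$ and let $D=\sum_n(1-|F(x-u_n)|)$. By Lemma 2,
$$\mathbb ES(x)\ge T(x)+D-2N(1-F(h))\ge T(x)+D-k/4,$$
and $\mathrm{Var}\,S(x)\lesssim N\varepsilon(N\varepsilon+D)$. Each summand is $\lesssim N\varepsilon$ in absolute value. Bernstein's inequality, at deviation $D+k/4$, gives
$$\mathbb P\big(S(x)<T(x)-k/2\big)\le\exp\Big(-\frac{k}{\ell^CN\varepsilon}\Big)\le N^{-10}.$$

Apply this at the at most $7N^5$ grid points $u_n+h+jN^{-3}$, where $j$ is an integer with $|j|\le3N^4$. Assume also that $\max_n|Z_n|\le N$.

If $x$ is within $2N$ of some $u_n$, let $x'$ be the largest grid point not exceeding $x$. Then $x-x'\le N^{-3}$ and $T(x')=T(x)$. Since $\mathrm{Lip}(S)\le N^3$, we get $S(x)\ge T(x)-k/2-1$. For every other $x$, Lemma 2(c) gives $S(x)\ge T(x)-1$.

This proves the lower bound in (2), and the upper bound is symmetric. The total failure probability is at most $14N^{-5}+Ne^{-N^2/2}\le1/N$. ∎

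**Lemma 4.** *Let $G$ be $(h,k)$-accurate with risk $p$, where $k\ge0$ is an integer. Fix $\zeta>0$ and put $d=(h+\zeta)\sigma_t$. Under Assumptions 1 and 2, with probability at least $1-p-o(1)$ as $t\to\infty$, the iterates (3) satisfy*
$$R_d^+(\xi_n(t))\le\frac{k+b}2,\qquad R_d^-(\xi_n(t))\le\frac{k-b}2\qquad\text{for all }n.$$
*The $o(1)$ is uniform over bounded sets of $\theta$. Also, $\sqrt t\max_{n,n'}|\xi_n(t)-\xi_{n'}(t)|\to0$ almost surely.*

*Proof.* Here $N$ is fixed. Put $B=\|G\|_\infty+1$, and let $\bar\xi(t)$ be the network average.

*Step 1: consensus.* Let $M_t=I-\beta L(t)-\mathbf 1\mathbf 1^\top/N$, with $I$ the identity matrix. Laplacian eigenvalues are at most $N$, so $0\preceq M_t\preceq I$ and
$$\mathbb EM_t^2\preceq\mathbb EM_t\preceq(1-\beta\lambda_2)I.$$
By independence, for every $r\ge2$,
$$\mathbb E\|M_{t-1}\cdots M_{j+1}\|^r\le N(1-\beta\lambda_2)^{t-1-j}.$$
Unrolling (3) gives
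$$\max_n|\xi_n(t)-\bar\xi(t)|\le\Xi_t:=B\sqrt N\sum_{j<t}\alpha_j\|M_{t-1}\cdots M_{j+1}\|.$$
By Minkowski's inequality, $\|\Xi_t\|_{L^r}=O(t^{-\tau})$. If $r(\tau-1/2)>1$, then $\sum_t\mathbb E(\sqrt t\,\Xi_t)^r<\infty$. Hence $\sqrt t\,\Xi_t\to0$ almost surely.

*Step 2: boundedness.* Since $|b|<N$, there is $s_0$ such that $G(s)-b/N$ has the sign of $s$ for $|s|\ge s_0$. Thus $\bar\xi(t)$ moves toward zero whenever its absolute value exceeds
$$\max_n|\theta_n|+\sup_{n,t}\big(|\bar\theta_n(t)-\theta_n|+s_0\hat\sigma_n(t)+\Xi_t\big).$$
By the strong law, the supremum is bounded by an almost surely finite variable that does not involve $\theta$. Each step of $\bar\xi$ is at most $B\alpha_0$. So $\sup_t|\bar\xi(t)|$ is bounded in probability, uniformly for bounded $\theta$.

*Step 3: a short window.* Fix $\tau'\in(\tau,1)$ and put $t_0=t-\lceil t^{\tau'}\rceil$. Let $\bar w_n(j)$ be the average noise up to time $j$. Kolmogorov's maximal inequality gives
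$$\max_{t_0\le j\le t}|\bar w_n(j)-\bar w_n(t)|=O_P(t^{\tau'/2-1}+t^{\tau'-3/2})=o_P(\sigma_t).$$
Uniformly on this window, the averaged bias is $o(\sigma_t)$ and $\hat\sigma_n(j)/\sigma_t\to1$ almost surely. By the central limit theorem, we can couple the noise with a standard normal vector $(Z_n)$, depending on $t$, so that $\bar w_n(t)/\sigma_t-Z_n\to0$ in probability.

Because $G$ is continuous and has limits at $\pm\infty$, we have $\sup_s|G(c(s+e))-G(s)|\to0$ as $(c,e)\to(1,0)$. Define $S$ and $T$ as in Lemma 3, with $u=\theta/\sigma_t$. Averaging (3), with probability $1-o(1)$,
$$\bar\xi(j+1)=\bar\xi(j)-\frac{\alpha_j}N\big[S(\bar\xi(j)/\sigma_t)-b+e_j\big],\qquad|e_j|\le\tfrac12,\quad t_0\le j<t.$$
None of these error bounds depends on $\theta$.

*Step 4: drift.* Assume (2), and let $x_+$ be the least $x$ with $T(x)\ge k+b+1$. If there is none, the bound on $R_d^+$ is automatic. Otherwise the bracket above is at least $1/2$ whenever $\bar\xi(j)\ge\sigma_tx_+$. By induction,
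$$\bar\xi(t)\le\max\Big\{\sigma_tx_++B\alpha_{t_0},\ \ \bar\xi(t_0)-\frac1{2N}\sum_{j=t_0}^{t-1}\alpha_j\Big\}.$$
The sum tends to infinity, while $\sigma_tx_+\ge\min_n\theta_n$. By Step 2, the first term is the larger one with probability $1-o(1)$. Since $\alpha_{t_0}+\Xi_t=o(\sigma_t)$, we obtain $\xi_n(t)/\sigma_t-\zeta<x_+$ for all $n$. Hence $2R_d^+(\xi_n(t))\le k+b$. The other bound is symmetric. ∎

*Proof of Theorem 1.* Put $h_{J+1}=\sqrt{2\ell}+2$ and $k_{J+1}=0$. The function $\mathrm{clip}$ satisfies (2) with these parameters whenever $\max_n|Z_n|\le\sqrt{2\ell}+1$. Its risk is therefore at most $e^{-\sqrt{2\ell}}$.

Choose $\zeta\in(0,1)$ smaller than every $h_{j+1}-h_j$, and put $d_j=(h_j+\zeta)\sigma_t$. The conclusions of Lemma 4 hold for all the recursions, except with probability $2J/N+e^{-\sqrt{2\ell}}+o(1)\le1/\ell+o(1)$. Dropping $n$ and $t$, they give $R_{d_{J+1}}(x^{J+1})=0$ and
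$$R_{d_j}(\xi^{j,\pm})\le k_j,\qquad R^+_{d_j}(\xi^{j,-})\le0,\qquad R^-_{d_j}(\xi^{j,+})\le0.$$

We show by downward induction on $j$ that $R_{d_i}(x^j)\le k_i$ for all $i\ge j$. The set $\{x:R^+_{d_i}(x)\le k_i\}$ is a half-line or $\mathbb R$. It therefore contains the median of three points whenever it contains two of them. For $i=j$ it contains $\xi^{j,-}$ and $\xi^{j,+}$. For $i>j$ it contains $x^{j+1}$ by induction, and $\xi^{j,-}$ because $d_i\ge d_j$. The argument for $R^-$ is symmetric.

Taking $i=J+1$ gives the distance bound. Given $h\le\sqrt{2\ell}$, let $i=\lfloor A(h)\rfloor-1$. If $i\ge j_0$, then $h\ge h_{i+1}>h_i+\zeta$, so the rank error is at most $k_i\lesssim Ne^{-A(h)}$. If $i<j_0$, then $N\lesssim Ne^{-A(h)}$ and the bound is trivial. Finally, the median of three numbers is $1$-Lipschitz in the maximum norm, so consensus follows from Lemma 4. ∎

## V. Proof of Theorem 2

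By sufficiency and scaling, we may assume that a possibly randomized estimator observes $Y=u+(Z_n)$, where $u=\theta/\sigma_t$. Let $\psi(s)=1$ for $s>h$ and $\psi(s)=-1$ otherwise. Call a prior on $u$ *$k$-hard* if
$$\mathbb P\Big(\sum_n\psi(u_n)\ge2k\Big)\ge0.99,\qquad\mathrm{TV}(Y,-Y)\le0.2,$$
where $\mathrm{TV}$ is the total variation distance between laws. Lemma 5 gives a hard prior with only two values. Lemmas 6 and 7 give a harder one when $A(h)$ is well below $m(0)$.

**Lemma 5.** *There is a $k$-hard prior for every integer $1\le k\le\ell^{-C}Ne^{-m(0)}$.*

*Proof.* Let $h'=h+1/\ell$ and $p=\Phi(-h')$. In uniformly random order, place $n_+=\lceil N/2\rceil+k$ values at $h'$ and $n_-=N-n_+\ge N/4$ values at $-h'$.

The two observation densities overlap in mass $2p$. So they can be written as $(1-p)P_\pm+pP_*$, with a common component $P_*$. The numbers of draws from $P_+$ and $P_-$ are independent $\mathrm{Bin}(n_\pm,1-p)$ variables. A fixed random map generates $Y$ from these two numbers, and exchanging them gives the law of $-Y$.

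By unimodality, one extra trial changes a binomial law in total variation by at most its largest atom. Here that atom is at most $C/\sqrt{Np}$. Since $n_+-n_-\le3k$, we get $\mathrm{TV}(Y,-Y)\le Ck/\sqrt{Np}$. Finally, $\sqrt{Np}\gtrsim\sqrt Ne^{-h^2/4}=Ne^{-m(0)}$. ∎

Let $P_0$ be the probability law with density $\frac12(1+|s|-h)^{-2}$ on $|s|>h$, and let $p_0=P_0*\varphi$. Integrating over an interval of length $1/\ell$ in $E$ nearest to $s$ gives
$$p_0(s)\gtrsim(1+|s|)^{-2}e^{-(h-|s|)_+^2/2}=N(1+|s|)^{-2}e^{-2m(s)}.\tag{10}$$

**Lemma 6.** *Let $\varepsilon=\ell^{-C_2}e^{-A(h)}$ for a large absolute constant $C_2$, and suppose $\varepsilon e^{m(0)}\ge\ell$. There is a positive measure $\mu$ of mass at most one such that the odd part $p_{\rm odd}$ of $\mu*\varphi$ satisfies*
$$\int(\psi-\mathrm{sign}*\varphi)\,d\mu=\varepsilon,\qquad N\int\frac{p_{\rm odd}^2}{p_0}\le\ell^{-2}.\tag{11}$$

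*Proof.* Let $\Gamma$ be the set of real odd $f$ with $\int f^2p_0\le\ell^2N\varepsilon^2$. For $f\in\Gamma$, the function $F=(\mathrm{sign}+f)*\varphi$ is odd and entire.

*Step 1: no $f\in\Gamma$ satisfies $F\ge\psi-\varepsilon$ on $\mathbb R$.* Suppose one does. The constants in this step do not depend on $C_2$. By Cauchy–Schwarz and (10),
$$|f*\varphi'(z)|\lesssim\varepsilon e^{y^2/2}\Big(\int|z-s|^2(1+|s|)^2e^{2m(s)-(x-s)^2}\,ds\Big)^{1/2}.$$
The exponent in the integral is at most $2q(x)$. For $|s-x|\ge h$ it is at most $2q(x)-(x-s)^2/2$. Also $|2\varphi(z)|\le e^{Q(z)-m(0)}\le\varepsilon e^{Q(z)}$. Hence
$$|F'(z)|\lesssim\varepsilon(1+|z|)^2e^{Q(z)}.\tag{12}$$

Oddness and $F\ge\psi-\varepsilon$ imply $|F-1|\le\varepsilon$ on $[h,\infty)$. Fix $x\ge h$. By (12), the function $\log\big(|F-1|/(\varepsilon(1+x)^2)\big)$ is at most $C\ell$ on the unit disc about $x$. It is nonpositive on $[x,x+1]$. Lemma 1(a), Cauchy's estimate and symmetry give
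$$|F'(x)|\lesssim\varepsilon(1+|x|)^2\qquad(x\in E).\tag{13}$$

Consider the subharmonic function
$$v(z)=\Big(1-\frac2\ell\Big)\log\frac{|F'(z)|}\varepsilon-\frac{\mathrm{Re}\,z^2}{2\ell}-C\log\ell .$$
We have $Q\ge y^2/2$ and $2\log(1+|z|)-|z|^2/(2\ell)\le O(\log\ell)$. So (12) and (13) make $v$ admissible for a suitable $C$. By the mean value theorem, $F'\ge(1-\varepsilon)/h$ somewhere in $[0,h]$. Evaluating $v$ there gives
$$A(h)\ge(1-2/\ell)\big(A(h)+C_2\log\ell\big)-C\log\ell .$$
Since $A(h)\le\ell$, this is false for large $C_2$.

*Step 2: separation.* The set $\Gamma$ is convex and weakly compact in $L^2(p_0)$. Each constraint $F(s)\ge\psi(s)-\varepsilon$ is affine in $f$ and weakly closed. By Step 1, finitely many constraints are already incompatible. Finite-dimensional separation then gives a finitely supported probability $P$ with $\int(F-\psi+\varepsilon)\,dP<0$ for all $f\in\Gamma$.

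Put $c=\int(\psi-\mathrm{sign}*\varphi)\,dP$. Taking $f=0$ shows $c>\varepsilon$. The measure $\mu=(\varepsilon/c)P$ satisfies the first part of (11), and $\int fp_{\rm odd}\le\varepsilon$ for all $f\in\Gamma$. The supremum of this integral over $\Gamma$ is $\ell\varepsilon\big(N\int p_{\rm odd}^2/p_0\big)^{1/2}$, which gives the second part. ∎

Drawing the values independently would make their ranks fluctuate by about $\sqrt N$, and this can exceed $N\varepsilon$. We therefore reserve some agents to cancel the fluctuation.

**Lemma 7.** *Under the hypotheses of Lemma 6, there is an $(N\varepsilon/32)$-hard prior.*

*Proof.* In this proof $o(1)$ refers to $N\to\infty$, uniformly in $h$. Put $B=N\varepsilon/8$, so that $\ell/8\le B\le N/8$.

Draw a Poisson process of values $u_i$ with intensity $\frac N8(\mu+P_0)$. Let $\Pi$ be the process of their noisy observations $Y_i$. Its size $M$ has mean at most $N/4$, so $M\le N/3$ with probability $1-o(1)$. Define
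$$X=\sum_{i\le M}\big(\psi(u_i)-\mathrm{sign}\,Y_i\big).$$
By (11) and the symmetry of $P_0$, we have $\mathbb EX=B$.

The summands lie in $\{0,\pm2\}$. A summand equals $2$ only if $u_i>h$ and $Y_i<0$, so the expected number of such summands is at most $N\Phi(-h)/4$. The expected number equal to $-2$ is smaller, because $B>0$. These two counts are independent Poisson variables. Hence
$$\mathrm{Var}\,X\le2N\Phi(-h)\le\big(Ne^{-m(0)}\big)^2\le(8B/\ell)^2.\tag{14}$$

Independently, draw $U$ uniformly from the integers in $[B/2,3B/2]$ that have the parity of $N$. Add $n_+$ values at $h+1$ and $n_-$ values at $-h-1$, where
$$n_++n_-=N-M,\qquad n_+-n_-=U-\sum_{i\le M}\psi(u_i).$$
When $M\le N/3$, these are nonnegative integers. In that case order all $N$ values at random, and otherwise set $u=0$. With probability $1-o(1)$ we have $\sum_n\psi(u_n)=U\ge B/2$, which is the first requirement.

For the second, put
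$$U'=n_+-n_-+\sum_{i\le M}\mathrm{sign}\,Y_i=U-X.$$
The pair $(\Pi,U')$ determines $n_\pm$. So $Y$ is generated from this pair by a random map that commutes with reflection. We let the map output pure noise if $M>N/3$ or one of $n_\pm$ is negative. It suffices to show that the law of $(\Pi,U')$ is within $o(1)$ of a reflection-invariant law.

The variable $X$ is even, and $X-B=o_P(B)$ by (14). Conditioning on the Poisson data shows that $(\Pi,U')$ is within $o(1)$ in total variation of $(\Pi,U_0)$. Here $U_0$ is independent of $\Pi$ and uniform on the integers in $[-B/2,B/2]$ with the parity of $N$.

The intensity of $\Pi$ is $\frac N8(p_{\rm even}+p_{\rm odd})$, where $p_{\rm even}\ge p_0$ is even. Its Kullback–Leibler divergence from the Poisson process with intensity $\frac N8p_{\rm even}$ is at most $\frac N8\int p_{\rm odd}^2/p_{\rm even}\le\ell^{-2}$. Pinsker's inequality completes the proof. ∎

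*Proof of Theorem 2.* Let $k=\lfloor\ell^{-C}Ne^{-A(h)}\rfloor$ with $C$ large. We may assume $k\ge1$. If the hypothesis of Lemma 6 holds, Lemma 7 gives a $k$-hard prior. Otherwise $e^{-A(h)}\lesssim e^{-m(0)}$, and Lemma 5 gives one.

Let $\mathbb P_+$ and $\mathbb P_-$ correspond to this prior and its reflection. Then $\mathbb P_+(\hat x\le0)+\mathbb P_-(\hat x>0)\ge0.8$. If $\hat x\le0$ and $\sum_n\psi(u_n)\ge2k$, the rank error is at least $k$, and the reflected statement also holds.

Choose a ball $\mathcal U$ about the origin with prior mass at least $0.99$. Under the equal mixture of the two priors, the event that $u\in\mathcal U$ and the rank error is at least $k$ has probability at least $0.38$. Some $u\in\mathcal U$ therefore has the required property. ∎

## VI. Proof of Theorem 3

We compare (1) with a half-line problem. The latter can be solved by the hodograph method familiar from Hele-Shaw flow [19]. Let
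$$\mathcal D=\Big\{|y|<1,\ x>\frac y\pi\log\frac{1+y}{1-y}\Big\},\qquad\Lambda=[2/\pi,\infty).$$

**Lemma 8.** *There is a continuous subharmonic function $U$ on $\mathbb C$ that equals $(1+y^2)/2$ outside $\mathcal D$, vanishes on $\Lambda$, is harmonic in $\mathcal D\setminus\Lambda$, and satisfies $0\le U<(1+y^2)/2$ in $\mathcal D$.*

*Proof.* On the quadrant $\mathrm{Re}\,\omega>0$, $\mathrm{Im}\,\omega<0$, define with the principal logarithm
$$z(\omega)=\frac\omega\pi\log\frac{\omega+1}{\omega-1},\qquad H(\omega)=\frac{1+\omega^2}{2\pi}\log\frac{\omega+1}{\omega-1}-\frac\omega\pi .$$
The boundary values of $z$ are as follows.

- For $\omega\in(0,1)$, $z=\frac\omega\pi\log\frac{1+\omega}{1-\omega}+i\omega$ traces the upper boundary of $\mathcal D$.
- For $\omega\in(1,\infty)$, $z$ decreases from $\infty$ to $2/\pi$.
- For $\omega=-ir$ with $r>0$, $z=\frac2\pi r\,\mathrm{arccot}\,r$ increases from $0$ to $2/\pi$.

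By the argument principle, $z$ maps the quadrant conformally onto the upper half of $\mathcal D$. Set $U=\mathrm{Im}\,H$ there. Extend it evenly in $y$, and by $(1+y^2)/2$ outside $\mathcal D$.

Differentiation gives $dH=\omega\,dz$, so $U_y+iU_x=\omega$. On the curved boundary, $U=(1+y^2)/2$ and $\nabla U=(0,y)$. Thus $U$ is $C^1$ across that boundary, and its Laplacian has no singular part there. On $(0,2/\pi)$ we have $U_y=0$, so the even extension is harmonic. On $\Lambda$ we have $U=0$.

In the upper half of $\mathcal D$ we have $U_y>0$ and $U_x<0$, and $U_x<0$ also holds on $(0,2/\pi)$. Hence $U\ge0$, which gives the sub-mean inequality on $\Lambda$. Moving horizontally inward from the curved boundary gives $U<(1+y^2)/2$ in $\mathcal D$. ∎

*Proof of Theorem 3.* The Laplacian of $Q$ is $0$ for $|x|<h/2$, is $2$ for $h/2<|x|<h$, and is $1$ for $|x|>h$, with no singular part. Put $D=Q-V\ge0$.

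The equality $a(\gamma)=1/2+\gamma/4$ means $A(h)=q(0)$. Since $q$ has its unique maximum at $0$, this is equivalent to $D(0)=0$. By the minimum principle, it is also equivalent to
$$D=0\quad\text{on the strip }|x|<h/2.\tag{15}$$

*Step 1: equality persists as $h$ increases.* Suppose (15) holds and $h<h'\le\sqrt{2\ell}$. Translate the right and left halves of $D$ outward by $h'-h$, and fill the middle with zero. The resulting function $D'$ is nonnegative, vanishes for $|x|<h'-h/2$, and is at least $\ell/2$ on $\mathbb R\setminus(-h',h')$.

Let $Q'$ be the obstacle for $h'$. Since $h'-h/2\ge h'/2$, we have $\Delta D'\le\Delta Q'$. So $Q'-D'$ is admissible for $h'$ and equals $Q'$ at the origin.

*Step 2: equality holds for $\gamma\ge16/\pi^2$.* Let $W=(1+y^2)/2-U$. Then $W\ge0$, $W$ vanishes outside $\mathcal D$, $W=1/2$ on $\Lambda$, and $\Delta W\le\mathbf 1_{\mathcal D}$. Define
$$v(z)=Q(z)-\ell\,W\Big(\frac{z-h}{\sqrt\ell}+\frac2\pi\Big)-\ell\,W\Big(\frac{-z-h}{\sqrt\ell}+\frac2\pi\Big).$$
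Since $h-2\sqrt\ell/\pi\ge h/2$, the subtracted terms are supported in $x\ge h/2$ and $x\le-h/2$ respectively. There $\Delta Q\ge1$. So $v$ is admissible and $v(0)=Q(0)$.

*Step 3: equality fails for $\gamma<8/\pi^2$.* Since $\Delta D\le2$, the function
$$\tilde U(z)=\frac{1+y^2}2-\frac1\ell D\Big(h+\sqrt{\ell/2}\,\big(z-\tfrac2\pi\big)\Big)$$
is subharmonic. It is at most $(1+y^2)/2$ everywhere and nonpositive on $\Lambda$. The maximum principle for functions bounded above, applied in $\mathcal D\setminus\Lambda$, gives $\tilde U\le U$. Therefore $D>0$ on $(h-\sqrt{2\ell}/\pi,\,h)$. For $\gamma<8/\pi^2$ this interval meets the strip in (15).

By Steps 1–3 and the continuity of $a$, equality holds exactly on an interval $[\gamma_c,2]$ with $8/\pi^2\le\gamma_c\le16/\pi^2$. For $\gamma<\gamma_c$, Lemma 1 gives $a(\gamma)/\gamma\ge a(\gamma_c)/\gamma_c>1/2$, because $\gamma_c<2$.

*Step 4: bounds for $\gamma<1$.* The function $v_0(z)=\mathrm{Re}\sqrt{h^2-z^2}$ is nonnegative, harmonic off $E$ and zero on $E$. Writing $z=h\cos\zeta$ shows that $|y|\le v_0\le\sqrt{h^2+y^2}$. Thus $\sqrt{\ell-h^2}\,v_0\le(\ell+y^2)/2\le Q$. This multiple of $v_0$ is admissible, so $A(h)\ge h\sqrt{\ell-h^2}$.

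For the upper bound let $B=\sqrt{2m(0)}$. On the lines $|y|=B$ we have $V\le B^2\le Bv_0$. The maximum principle in $\{|y|<B\}\setminus E$ gives $A(h)\le Bh=h\sqrt{\ell+h^2/2}$. Dividing both bounds by $\ell$ completes the proof. ∎

## VII. Conclusion

We have identified the optimal worst-case rank error for the median of noisily observed values, up to powers of $\log N$. Under Assumptions 1 and 2, one consensus+innovations algorithm asymptotically attains it at all tolerances. For every $\gamma<2$ it improves polynomially on the median of the local averages.

The network guarantee is asymptotic in $t$, and we have not bounded its transient. The innovation functions come from an existence theorem and have not been evaluated numerically. The exact value of $\gamma_c$, and a closed form for $a(\gamma)$ below it, remain open.
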